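\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Po}{\Pi_{\mathrm{o}}}

\title{Fair Policy Targeting with a Welfare Maximizer:\\ A Sharp Fourth-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair policy targeting selects the least unfair treatment rule among those that are Pareto optimal for two groups. Viviano and Bradic attain the rate $\sqrt{v/n}$, for $n$ observations and VC dimension $v$, with a series of welfare maximizations followed by one constrained integer program. We determine what is attainable without that program, for signed disparities in welfare or in treatment rates. Consider estimators that return one deterministic policy from the class, and reach the class through $Q\le e^{cv}$ calls to an exact welfare maximizer with arbitrary weights. For large $v\le n$, in the worst case over classes and distributions, small tolerances $g$ for the Pareto gap and $r$ for the unfairness regret can both be met if and only if $gr\gtrsim\sqrt{v/n}$, with an additional term $Q^{-2}$ for treatment rates. The best common rate is thus $(v/n)^{1/4}$. Unless $\mathsf{NP}=\mathsf{RP}$, the same barrier holds for all polynomial-time algorithms, on specially constructed classes over which welfare maximization takes polynomial time. Lotteries over two policies recover the rate $\sqrt{v/n}$.
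\end{abstract}

\noindent{\it Keywords:} Fairness, Treatment Rules, Pareto Optimality, Lower Bounds, Statistical--Computational Gaps.

\newpage

\section{Introduction}

A planner who targets a social program may want to reduce disparities between groups, but not by making every group worse off. \citet{VB} formalize this preference: the planner keeps only the Pareto optimal policies and takes the fairest of them. Their estimator has two steps. The first maximizes a weighted average of the two groups' empirical welfare, once for each of $\sqrt n$ weights. The second minimizes empirical unfairness under the constraint that one of these averages is almost maximal. The resulting policy is within order $\sqrt{v/n}$ of the Pareto frontier, and its unfairness exceeds the target by at most the same order. They also prove a lower bound of order $n^{-1/2}$.

The two steps require different tools. The first is ordinary empirical welfare maximization, and any policy learning routine can carry it out. The second is a constrained problem, which they write as a mixed-integer program. It is natural to try to improve the method by carrying out the second step with the welfare maximizer too. Fair targeting would then be available whenever welfare maximization is. There is good reason for hope. The target policy is itself a maximizer of weighted welfare, and the leading unfairness criteria are linear in the policy, so they can be added to the objective as a penalty.

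This paper shows that, in the worst case, such an improvement costs exactly half of the exponent in the rate. We study the signed disparities in welfare and in treatment rates, and estimators that must return a single deterministic policy from the class. Let $g$ be the tolerated distance from the frontier and $r$ the tolerated excess unfairness, both below a small constant, and let $v\le n$ be large.

Our first result concerns estimators that reach the class through $Q\le e^{cv}$ calls to an exact welfare maximizer. The calls may be adaptive and may use any weights. For the disparity in treatment rates, the two tolerances can be met over all classes and distributions if and only if, up to absolute constants,
\begin{equation}\label{eq:law}
g\,r\;\gtrsim\;\sqrt{\frac vn}+\frac1{Q^2}.
\end{equation}
For the disparity in welfare the same holds without the second term, so one call is as good as exponentially many. In both cases, accuracy $\epsilon$ in both objectives takes order $v/\epsilon^4$ observations, whereas order $v/\epsilon^2$ suffices for the constrained estimator.

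Our second result removes the restriction on how the class is accessed. We construct explicit classes over which welfare can be maximized exactly in polynomial time. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm beats $gr\asymp\sqrt{v/n}$ on these classes, for any polynomial growth of $n$ with $v$.

The obstacle is created by sampling error. In the hard instances for treatment rates, one policy is the best for both groups, and a single call would find it if the distribution were known. The class also contains many decoys. Some are almost efficient but slightly less fair than the target, and the others are much fairer but dominated. Unless the weights sent to the maximizer already identify the target, a mixture of the two kinds does as well as the target, and a decoy is returned. The sample is large enough to reject every decoy, but too small to say where the target is.

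The lower bounds are worst-case statements. They do not assert that any particular class, such as trees of a fixed depth, is hard. They also rely on the output being a member of the class, as it must be when the class encodes legal constraints. If lotteries are admissible, the welfare maximizer alone attains the rate $\sqrt{v/n}$.

Section \ref{sec:setup} states the problem and Section \ref{sec:est} presents the estimators. Section \ref{sec:theory} contains the main results, and Section \ref{sec:concl} lists open questions. The Appendix contains the proofs and two extensions.

\subsection{Related Literature}

The paper belongs to the literature on statistical treatment choice \citep{Manski,KT,AW}, and its closest antecedent is \citet{VB}.\footnote{We follow the numbering of their June 2022 version.} Their Theorems 4.4 and 4.5 give the upper and lower bounds described above, with no restriction on computation. Their Section 4.4 observes that integer programming is hard in general, a difficulty that welfare maximization shares. We show that fair targeting can be hard when welfare maximization is easy. \citet{Sun} proves an impossibility result for policy learning under an estimated budget constraint, and \citet{SL} and \citet{FJU} study the estimation of Pareto frontiers. The limits in these papers are informational.

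In computer science, \citet{Agarwal} and \citet{AIK} reduce fair learning to weighted classification. Their algorithms return mixtures, and our result on lotteries is an instance of the same Lagrangian approach. \citet{Cotter} derandomize mixtures by hashing, which in general leaves the original class. \citet{Woodworth} derive the hardness of fair prediction from the hardness of learning halfspaces. The nearest negative result that we know is due to \citet{LMZ}. They show that deterministic learning over many distributions is hard even when risk minimization is easy. Their result covers predictors outside the class. It needs a growing number of distributions, and it holds even when these are known, so it is not a statement about rates. Here there are two groups, and the hardness disappears at a sample size that we locate up to a constant.

Trade-offs between time and sample size go back to \citet{DGR}, who use error-correcting codes under cryptographic assumptions. \citet{BKST} base such trade-offs on $\mathsf{NP}$-hardness, and we borrow their idea of placing an encoded satisfying assignment in the class. In their classes, empirical risk minimization is itself hard. Our construction has to keep it easy for every vector of weights, and the decoys serve that purpose. The upper bound combines two classical tools: the penalty of \citet{TA}, and adaptive bisection for convex functions as in \citet{Rote}.

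\section{Decision Problem and Welfare Maximizers}\label{sec:setup}

Each unit has covariates $X\in\mathcal X$, a sensitive attribute $S\in\{0,1\}$, a treatment $D\in\{0,1\}$ and an outcome $Y=Y(D)$. The covariates may include $S$, although they do not in our lower bounds. We observe $n$ independent copies of $(X,S,D,Y)$.

\begin{ass}[Experiment]\label{ass:exp}
$P(S=1)=P(D=1)=1/2$, $D$ is independent of $(X,S,Y(0),Y(1))$, and $|Y(0)|,|Y(1)|\le1$.
\end{ass}

\begin{ass}[Policy class]\label{ass:vc}
$\Pi$ is a non-empty, pointwise measurable class of maps $\pi:\mathcal X\to\{0,1\}$ with VC dimension at most $v$, where $v\ge1$.
\end{ass}

Lower bounds under Assumption \ref{ass:exp} apply to every larger model. Remark \ref{rem:obs} discusses the upper bounds in observational studies.

\subsection{Welfare and Unfairness}

For $s\in\{0,1\}$ and $\alpha\in[0,1]$, let
\[
W_s(\pi)=\E\big[(Y(1)-Y(0))\pi(X)\mid S=s\big],\qquad W_\alpha=\alpha W_1+(1-\alpha)W_0,
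\]
and $\bar W_\alpha=\sup_{\pi\in\Pi}W_\alpha(\pi)$. Following \citet{VB}, the frontier $\Po$ is the set of policies that maximize $W_\alpha$ for some $\alpha\in(0,1)$.\footnote{A non-convex class may have other undominated policies. Adding them to $\Po$ can only raise the regret, so the lower bounds hold for that benchmark too. The upper bounds are for $\Po$.} The unfairness $U$ is either their prediction disparity or their welfare disparity,
\[
C(\pi)=\E[\pi(X)\mid S=0]-\E[\pi(X)\mid S=1],\qquad \Delta(\pi)=W_0(\pi)-W_1(\pi).
\]
The planner wants to minimize $U$ over $\Po$. A policy can fall short in two ways, measured by
\[
\Gap(\pi)=\min_{\alpha\in[0,1]}\big\{\bar W_\alpha-W_\alpha(\pi)\big\},\qquad
\Reg(\pi)=U(\pi)-\inf_{\pi'\in\Po}U(\pi').
\]

\begin{defn}[Accuracy]
A policy $\pi$ is \emph{$(g,r)$-accurate} if $\pi\in\Pi$, $\Gap(\pi)\le g$ and $\Reg(\pi)\le r$.
\end{defn}

If some policy in $\Pi$ gives each group more than $g$ above what $\pi$ gives it, then $\Gap(\pi)>g$. The lower bounds use the gap only through this fact.

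\subsection{Access to the Policy Class}

\begin{defn}[Welfare maximizer]\label{def:solver}
A \emph{welfare maximizer} for $\Pi$ takes any finitely supported $w:\mathcal X\to\mathbb R$ and returns a policy in $\Pi$ that maximizes $w(\pi)=\sum_xw(x)\pi(x)$. Ties may be broken in any way.
\end{defn}

\begin{defn}[$Q$-call estimator]
A \emph{$Q$-call estimator} observes the sample, calls a welfare maximizer at most $Q$ times, and returns a policy. It may depend on $(\mathcal X,n,v,g,r)$, but it learns about $\Pi$ only from the calls.
\end{defn}

Such an estimator may randomize, adapt its calls to earlier answers, and perform unlimited computation between calls. It may also place weight on points outside the sample. The definition therefore covers penalties, Lagrangian methods, resampling and perturbation of the scores. A small example shows the difficulty for a penalty.

\begin{exmp}[Why a product?]\label{ex:three}
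Let $W_0=W_1=W$ and $U=C$. Take three policies, with $(W,U)$ equal to $(0,0)$ for $\pi^\star$, to $(-\theta,r)$ for $\pi_A$, and to $(-g,-1/2)$ for $\pi_B$, where $\theta,g,r>0$. The target is $\pi^\star$. Suppose that the only estimation error is to overstate $W(\pi_A)$ by $2\theta$, and that we maximize $\hat W-\eta\hat U$. Then $\pi^\star$ does as well as $\pi_A$ only if $\eta\ge\theta/r$, and as well as $\pi_B$ only if $\eta\le2g$. No penalty selects the target when $gr<\theta/2$. \qed
\end{exmp}

Three policies can of course be compared directly. The lower bounds show that, in a large class, no other use of the maximizer does better than the penalty.

\section{Estimation}\label{sec:est}

We use the unbiased estimators
\[
\hat W_s(\pi)=\frac4n\sum_{i=1}^n1\{S_i=s\}(2D_i-1)Y_i\,\pi(X_i),\qquad
\hat C(\pi)=\frac2n\sum_{i=1}^n(1-2S_i)\pi(X_i),
\]
with $\hat\Delta=\hat W_0-\hat W_1$ and $\hat W_\alpha=\alpha\hat W_1+(1-\alpha)\hat W_0$. All of them lie in $[-4,4]$, and one call maximizes any linear combination of them. Their expected uniform errors are at most a constant times $\sqrt{v/n}$ \citep[Lemmas A.1 and A.4]{KT}. By the bounded differences inequality, there is an absolute constant $c_0$ such that, for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
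\begin{equation}\label{eq:event}
\sup_{\pi\in\Pi}\max\big\{|\hat W_0-W_0|,\,|\hat W_1-W_1|,\,|\hat U-U|\big\}(\pi)\le\varepsilon_n:=c_0\sqrt{\frac{v+\log(1/\gamma)}n}.
\end{equation}

\subsection{An Adaptive Grid}

Write $\hat G_\alpha(\pi)=\max_{\pi'\in\Pi}\hat W_\alpha(\pi')-\hat W_\alpha(\pi)$ for the empirical gap at weight $\alpha$.

\begin{lem}[Grid]\label{lem:grid}
For every $\xi\in(0,1]$ one can compute a set $A\subset[0,1]$ with $|A|\le14/\sqrt\xi$, using one call for each element, such that
\[
\min_{\alpha\in A}\hat G_\alpha(\pi)\le\min_{\alpha\in[0,1]}\hat G_\alpha(\pi)+\xi\qquad\text{for all }\pi\in\Pi.
\]
\end{lem}

\subsection{Constrained and Penalized Estimators}

The \emph{constrained estimator} takes $\xi=\varepsilon_n$ and minimizes $\hat U(\pi)$ over the policies with $\min_{\alpha\in A}\hat G_\alpha(\pi)\le3\varepsilon_n$. This is the estimator of \citet{VB}, with $O((n/v)^{1/4})$ adaptive weights in place of $\sqrt n$ equally spaced ones. Their guarantee is preserved, and it serves as our benchmark.

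\begin{prop}[Constrained estimator]\label{prop:con}
Let Assumptions \ref{ass:exp} and \ref{ass:vc} hold, and let $\varepsilon_n\le1$. The constrained estimator is $(5\varepsilon_n,2\varepsilon_n)$-accurate with probability at least $1-\gamma$.
\end{prop}

The \emph{penalized estimator} uses only the welfare maximizer. If $U=C$, it builds $A$ with $\xi=(28/Q)^2$. If $U=\Delta$, it sets $A=\{1\}$ without making a call. For each $\alpha\in A$ it computes
\begin{equation}\label{eq:pen}
\tilde\pi_\alpha\in\arg\max_{\pi\in\Pi}\big\{\hat W_\alpha(\pi)-\eta\,\hat U(\pi)\big\},\qquad\eta=g/16,
\end{equation}
and it returns the $\tilde\pi_\alpha$ with the smallest $\hat U$.

\begin{rem}[Observational data]\label{rem:obs}
The upper bounds use only \eqref{eq:event} and the fact that the estimated criteria are bounded and linear in $\pi$. With other constants, they hold for any bounded scores that satisfy \eqref{eq:event}. See \citet[Lemma A.3]{VB} for cross-fitted doubly robust scores. \qed
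\end{rem}

\section{Theoretical Analysis}\label{sec:theory}

Throughout this section $U\in\{C,\Delta\}$. We set $\iota=1$ if $U=C$, and $\iota=0$ if $U=\Delta$.

\subsection{Matching Upper and Lower Bounds}

\begin{thm}[Upper bound]\label{thm:upper}
There is an absolute constant $\bar c$ with the following property. Let Assumptions \ref{ass:exp} and \ref{ass:vc} hold, and let $Q\ge1$ and $g,r\in(0,1]$ satisfy
\[
gr\ge\bar c\,\big(\varepsilon_n+\iota\,Q^{-2}\big).
\]
For every welfare maximizer, the penalized estimator makes at most $Q$ calls and is $(g,r)$-accurate with probability at least $1-\gamma$.
\end{thm}

Proposition \ref{prop:con} bounds each of the two errors by the sampling error, while Theorem \ref{thm:upper} bounds only their product. The next result shows that the loss is unavoidable.

\begin{thm}[Lower bound]\label{thm:lower}
There are absolute constants $c>0$ and $v_0$ with the following property. Let $v_0\le v\le n$ and $1\le Q\le e^{cv}$, and let $g,r\in[0,c]$ satisfy
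\[
gr\le c\,\Big(\sqrt{v/n}+\iota\,Q^{-2}\Big).
\]
Then there is a covariate space on which every $Q$-call estimator fails: for some distribution and class satisfying Assumptions \ref{ass:exp} and \ref{ass:vc}, and some welfare maximizer, it is $(g,r)$-accurate with probability at most $1/4$.
\end{thm}

The two terms come from separate constructions, given in Appendix \ref{app:proofs}. For the first, the population lives in about $v/4$ districts, and the target treats one of two halves of each district. A decoy replaces this choice by rationing in a constant fraction of the districts. We show that a call returns the target only if its weights favor the correct half in most districts, and that the sample is too noisy to supply such weights. For the second term, the target is hidden at one of about $4Q$ positions on a curved frontier, and each call tests at most one position. This part holds even if the distribution is known.

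Let $\epsilon^*(n,v,Q)$ be the infimum of the values $\epsilon$ such that, on every covariate space, some $Q$-call estimator is $(\epsilon,\epsilon)$-accurate with probability at least $1/2$ for all distributions, classes and maximizers as above.

\begin{cor}[Minimax rate]\label{cor:rate}
For $v_0\le v\le n$ and $1\le Q\le e^{cv}$, up to absolute constants,
\[
\epsilon^*(n,v,Q)\asymp\Big(\frac vn\Big)^{1/4}+\frac\iota Q.
\]
\end{cor}

For prediction disparity, order $(n/v)^{1/4}$ calls are thus needed to reach the fourth-root rate, and further calls up to $e^{cv}$ do not improve it. The trade-off is more severe for a planner who insists on efficiency. If the gap is to be of order $\sqrt{v/n}\to0$, as in Proposition \ref{prop:con}, then the guaranteed regret cannot tend to zero.

\begin{rem}[The range of $Q$]
Some bound on $Q$ is necessary. A call with weights $\pm1$ tests whether a partial assignment of the sample extends to a policy. By Sauer's lemma, $2n(en/v)^v$ calls therefore list every assignment that $\Pi$ induces on the sample, and the constrained estimator can then be computed. The barrier disappears by the time $\log Q$ is of order $v\log(en/v)$. \qed
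\end{rem}

\subsection{Computational Complexity}

Theorem \ref{thm:lower} leaves open that an algorithm could do better by reading a description of $\Pi$, as an integer programming solver does. We now consider such algorithms. Appendix \ref{app:aux} defines classes $\Pi_{m,q,\psi}$ on covariate spaces with $4mq+2$ points. The index consists of integers $m\ge m_0$ and $q\ge2$, written in unary, and a Boolean circuit $\psi$; here $m_0$ is an absolute constant. An algorithm receives the index and the sample, and returns a policy as a table of values. Recall that $\mathsf{NP}\ne\mathsf{RP}$ means that satisfiability has no randomized polynomial-time algorithm.

\begin{thm}[Polynomial-time algorithms]\label{thm:np}
\begin{enumerate}
\item[(i)] $\Pi_{m,q,\psi}$ has VC dimension at most $v=4m$. Given the index and rational weights $w$, a maximizer of $w(\pi)$ over the class can be computed in polynomial time.
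\item[(ii)] There is an absolute constant $c>0$ with the following property. Let $n(v)\ge v$ be polynomially bounded integers and let $g(v),r(v)\in[0,c]$ be rationals, all computable in time polynomial in $v$, with $g(v)r(v)\le c\sqrt{v/n(v)}$. Suppose that a randomized polynomial-time algorithm, given $n(v)$ observations, is $(g(v),r(v))$-accurate with probability at least $1/2$, for all large $v=4m$, all $q$ and $\psi$, and all distributions satisfying Assumption \ref{ass:exp}. Then $\mathsf{NP}=\mathsf{RP}$.
\end{enumerate}
\end{thm}

By part (i), the penalized estimator with $Q$ of order $(n/v)^{1/4}$ runs in polynomial time on these classes. Part (ii) is therefore sharp up to the constant, in both $n$ and $v$. Moreover, a worse dependence on the dimension cannot buy a better exponent in $n$.

\begin{cor}\label{cor:np}
Suppose that $\mathsf{NP}\ne\mathsf{RP}$, and fix $a,\delta>0$. No randomized polynomial-time algorithm guarantees, with probability at least $1/2$, a policy in $\Pi_{m,q,\psi}$ whose gap and regret are both at most $a\,v^an^{-1/4-\delta}$, for all indices, all $n\ge v=4m$, and all distributions satisfying Assumption \ref{ass:exp}.
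\end{cor}

\section{Conclusion}\label{sec:concl}

The constrained step in fair policy targeting does work that welfare maximization cannot do in general. For signed disparities and deterministic policies, a planner who has only a welfare maximizer, and at most $e^{cv}$ calls to it, needs order $v/\epsilon^4$ observations in the worst case. Order $v/\epsilon^2$ suffices if she can solve the constrained program or is willing to run a lottery.

Two questions remain. Our hard classes are built for the purpose, and we do not know the best polynomial-time rate, jointly in $n$ and $v$, for familiar tractable classes such as monotone rules. We have also considered only two groups. With more groups the frontier has higher dimension, and the optimal number of calls is still to be determined.

\appendix

\section{Main Proofs}\label{app:proofs}

\subsection{Auxiliary Lemmas}\label{app:aux}

We use two published results.

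\emph{Codes} \citep{Spielman}. There are absolute rational constants $\beta,\rho_0\in(0,1/4]$ and an integer $m_0\ge 1/\beta$ with the following property. For $m\ge m_0$ and $b=\lfloor\beta m\rfloor$, there are maps $\Enc:\{0,1\}^b\to\{\pm1\}^m$ and $\Dec:\{\pm1\}^m\to\{0,1\}^b$, computable in time polynomial in $m$, such that $\Dec(y)=u$ whenever $y$ differs from $\Enc(u)$ in at most $\rho_0m$ coordinates. Lengths that the original construction skips are obtained by padding.

\emph{Leftover hash lemma} \citep{HILL}. Let $u\in\mathbb F_2^b$ have law $p$. Let $M\in\mathbb F_2^{N\times b}$ and $y\in\mathbb F_2^N$ be uniform, with $u,M,y$ independent. The total variation distance between $(M,Mu)$ and $(M,y)$ is at most $\frac12\big(2^N\sum_up(u)^2\big)^{1/2}$.

\paragraph{Rationing rules.} Fix $q\ge2$. An \emph{arc rule} on $\mathbb Z_{2q}$ is the indicator of $q-1$ cyclically consecutive elements. The \emph{full rule} is the constant $1$. Let $\mathcal H$ consist of the $2q$ arc rules and the full rule. Draw $h\in\mathcal H$ by taking the full rule with probability $1/(q+1)$, and a uniform arc rule otherwise. For every $t\in\mathbb Z_{2q}$,
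\begin{equation}\label{eq:half}
\E[h(t)]=\frac1{q+1}+\frac q{q+1}\cdot\frac{q-1}{2q}=\frac12.
\end{equation}

\paragraph{The classes.} Fix $m\ge m_0$, and let $k=\lceil\rho_0m\rceil$ and $\rho=k/m\ge\rho_0$. Let
\[
\mathcal X=\mathcal X_0\cup\{\partial_0,\partial_1\},\qquad\mathcal X_0=\{1,\dots,m\}\times\{\pm1\}\times\mathbb Z_{2q}.
\]
We call $j$ the district of the point $(j,z,t)$. Every policy below treats $\partial_1$ and does not treat $\partial_0$. For $\sigma\in\{\pm1\}^m$, let $\pi_\sigma(j,z,t)=1\{z=\sigma_j\}$. A \emph{decoy} is specified by a vector $\sigma'\in\{\pm1\}^m$, a set $I$ of exactly $k$ districts, and one rule $h\in\mathcal H$. It equals $h(t)$ in the districts of $I$, and $\pi_{\sigma'}$ in the others. It has \emph{type A} if $h$ is an arc rule, and \emph{type B} if $h$ is the full rule.

For $\Sigma\subseteq\{\pm1\}^m$, let $\Pi(\Sigma)$ consist of all the decoys and the policies $\pi_\sigma$ with $\sigma\in\Sigma$. For a circuit $\psi$ with $b$ inputs, define
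\[
\Pi_{m,q,\psi}=\Pi\big(\{\Enc(u):\psi(u)=1\}\big).
\]

\begin{lem}\label{lem:vc}
For all $q$ and $\Sigma$, the VC dimension of $\Pi(\Sigma)$ is at most $4m$.
\end{lem}

\begin{proof}
Fix $d$ points. As an arc moves once around the cycle, each point enters it at most once and leaves it at most once. The arc rules thus induce at most $2d$ patterns on these points. A policy is determined by a rule $h$ and by one of three labels for each district: $+1$, $-1$, or membership in $I$. So the class induces at most $3^m(2d+1)$ patterns. For $d=4m+1$ and $m\ge2$, this is less than $2^d$.
\end{proof}

For weights $w$, let $a_j(w)=\frac12\sum_{z,t}z\,w(j,z,t)$. Let $s(w)\in\{\pm1\}^m$ be the vector of signs of the $a_j(w)$, with the sign of zero equal to $1$.

\begin{lem}\label{lem:hide}
If $w(\pi_\sigma)>w(\pi)$ for every decoy $\pi$, then $\sigma$ and $s(w)$ differ in fewer than $\rho_0m$ coordinates.
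\end{lem}

\begin{proof}
Otherwise they differ on a set $I$ of $k$ coordinates, and $\sigma_ja_j(w)\le0$ for $j\in I$. Let $\pi^h$ be the decoy specified by $(\sigma,I,h)$, with $h$ drawn as in \eqref{eq:half}. Since $\pi_\sigma(j,z,t)=\frac12+\frac12\sigma_jz$,
\[
w(\pi_\sigma)-\E[w(\pi^h)]=\sum_{j\in I}\sigma_ja_j(w)\le0.
\]
Hence some decoy does at least as well as $\pi_\sigma$, a contradiction.
\end{proof}

\paragraph{The distributions.} Given $n\ge4m$, let $\theta$ be the largest integer power of two with $n\theta^2\le b/16$. Then
\begin{equation}\label{eq:theta}
\tfrac18\sqrt{b/n}\le\theta\le\tfrac1{16},\qquad n\theta^2\le m/64.
\end{equation}
Suppose that
\begin{equation}\label{eq:cond}
0\le g,r\le\rho/32,\qquad gr\le\theta\rho^2/64,
\end{equation}
and set
\begin{equation}\label{eq:q}
q=\lfloor8g/(\theta\rho)\rfloor+2,\qquad\kappa=\theta q/2.
\end{equation}
Then $\kappa\le4g/\rho+\theta\le1/4$. In particular $q\le1/(2\theta)\le4\sqrt n$.

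Let $\mu$ be uniform on $\mathcal X_0$. Under $P_\sigma$, the variables $S$ and $D$ are as in Assumption \ref{ass:exp}. The law of $X$ is $\mu$ given $S=1$, and $\frac12\mu+\frac14\delta_{\partial_0}+\frac14\delta_{\partial_1}$ given $S=0$. We set $Y(0)=0$ and let $Y(1)\in\{\pm1\}$ have conditional mean $\tau_S(X)$. This mean is zero at $\partial_0$ and $\partial_1$. On $\mathcal X_0$,
\[
\tau_1(j,z,t)=-\kappa+\theta\sigma_jz,\qquad
\tau_0=\begin{cases}\tau_1&\text{if }U=C,\\-1&\text{if }U=\Delta.\end{cases}
\]
Define $P_\circ$ in the same way, with the term $\theta\sigma_jz$ deleted. We write $P_\sigma^n$ and $P_\circ^n$ for the laws of the observed sample $\omega$. They have the same finite support.

\begin{lem}\label{lem:decoy}
Let \eqref{eq:cond} hold and let $\sigma\in\Sigma$. For the distribution $P_\sigma$ and the class $\Pi(\Sigma)$, no decoy is $(g,r)$-accurate.
\end{lem}

\begin{proof}
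Let $\ell(\pi)=\int\pi\,d\mu$ and $\zeta(\pi)=\int\sigma_jz\,\pi\,d\mu$. Then
\[
W_1=-\kappa\ell+\theta\zeta,\qquad C=\tfrac14-\tfrac12\ell,\qquad
W_0=\begin{cases}W_1/2&\text{if }U=C,\\-\ell/2&\text{if }U=\Delta.\end{cases}
\]
A rule in $\mathcal H$ does not depend on $z$, so its districts contribute nothing to $\zeta$. Using $\kappa=\theta q/2$, we obtain
\[
\begin{array}{l|ccc}
\text{policy}&\ell&\zeta&W_1(\pi_\sigma)-W_1\\\hline
\pi_\sigma&1/2&1/2&0\\
\pi_{\sigma'},\ \sigma'\ne\sigma&1/2&<1/2&>0\\
\text{type A}&1/2-\rho/(2q)&\le(1-\rho)/2&\ge\theta\rho/4\\
\text{type B}&1/2+\rho/2&\le(1-\rho)/2&\ge\kappa\rho/2
\end{array}
\]
Thus $\pi_\sigma$ is the unique maximizer of $W_1$. Since the class is finite, $\pi_\sigma$ also maximizes $W_\alpha$ for $\alpha<1$ close to one, so $\pi_\sigma\in\Po$.

Let $\pi$ have type A. For either criterion, $\Reg(\pi)\ge U(\pi)-U(\pi_\sigma)\ge\rho/(4q)$. This exceeds $r$, because
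\[
qr\le\frac{8gr}{\theta\rho}+2r\le\frac\rho8+\frac\rho{16}<\frac\rho4.
\]
Let $\pi$ have type B. For either criterion, moving from $\pi$ to $\pi_\sigma$ raises the welfare of both groups by at least $\kappa\rho/4=\theta q\rho/8>g$. Hence $\Gap(\pi)>g$.
\end{proof}

\begin{lem}\label{lem:chi}
Under \eqref{eq:cond}, $\sum_\omega P_\sigma^n(\omega)^2/P_\circ^n(\omega)\le e^{n\theta^2}$ for every $\sigma$.
\end{lem}

\begin{proof}
The two laws of one observation differ only in the outcome of a treated unit. Where they differ, this outcome is a sign with mean $-\kappa\pm\theta$ under $P_\sigma$ and mean $-\kappa$ under $P_\circ$. The conditional chi-squared divergence is then $\theta^2/(1-\kappa^2)$. As $P(D=1)=1/2$ and $\kappa\le1/4$, the divergence for one observation is at most $\theta^2$. By independence, the sum is at most $(1+\theta^2)^n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:grid}}

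The function $f(\alpha)=\max_\pi\hat W_\alpha(\pi)$ is convex. A call at $\alpha$ returns a maximizer, and the value of $\hat W_1-\hat W_0$ at that maximizer is a subgradient of $f$. Denote it by $f'(\alpha)$. It lies in $[-4,4]$ and is non-decreasing in $\alpha$.

Start from $[0,1]$, and bisect every interval $[\alpha',\alpha'']$ for which
\[
(\alpha''-\alpha')\big(f'(\alpha'')-f'(\alpha')\big)>\xi.
\]
Let $A$ be the set of all endpoints. The increments of $f'$ over the intervals of length $2^{-l}$ sum to at most $8$. So at most $\min\{2^l,T^22^{-l}\}$ of these intervals are bisected, where $T=\sqrt{8/\xi}$. Summing the two geometric series gives $|A|\le2+4T\le14/\sqrt\xi$.

Fix $\pi$, and let $p=\hat W_1(\pi)-\hat W_0(\pi)$. The function $\alpha\mapsto\hat G_\alpha(\pi)$ is convex, with subgradient $f'-p$ at each point of $A$. Let $\alpha$ lie in a final interval $[\alpha',\alpha'']$. If $f'(\alpha'')\le p$, then $\hat G_\alpha(\pi)\ge\hat G_{\alpha''}(\pi)$. Otherwise
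\[
\hat G_\alpha(\pi)-\hat G_{\alpha'}(\pi)\ge(\alpha-\alpha')\big(f'(\alpha')-p\big)\ge-(\alpha''-\alpha')\big(f'(\alpha'')-f'(\alpha')\big)\ge-\xi.
\]
In both cases some endpoint has empirical gap at most $\hat G_\alpha(\pi)+\xi$. \qed

\subsection{Proof of Proposition \ref{prop:con}}

On the event \eqref{eq:event}, $\hat G_\alpha(\pi)$ is within $2\varepsilon_n$ of $\bar W_\alpha-W_\alpha(\pi)$ for all $\alpha$ and $\pi$. With Lemma \ref{lem:grid}, this gives
\begin{align}
\Gap(\pi)&\le\hat G_\alpha(\pi)+2\varepsilon_n&&\text{for all }\pi\in\Pi,\ \alpha\in[0,1],\label{eq:f1}\\
\min_{\alpha\in A}\hat G_\alpha(\pi^\star)&\le2\varepsilon_n+\xi&&\text{for all }\pi^\star\in\Po.\label{eq:f2}
\end{align}
By \eqref{eq:f1}, every feasible policy has gap at most $5\varepsilon_n$. By \eqref{eq:f2}, every $\pi^\star\in\Po$ is feasible. The estimator $\hat\pi$ therefore satisfies $\hat U(\hat\pi)\le\hat U(\pi^\star)$, and so $U(\hat\pi)\le U(\pi^\star)+2\varepsilon_n$. \qed

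\subsection{Proof of Theorem \ref{thm:upper}}

Take $\bar c=32\cdot28^2$. If $U=C$, then $\xi\le gr/32\le1$, and the number of calls is $2|A|\le Q$. If $U=\Delta$, there is one call, and we set $\xi=0$. We work on the event \eqref{eq:event}, and write $\hat\pi$ for the output.

Compare $\tilde\pi_\alpha$ with a maximizer of $\hat W_\alpha$ in \eqref{eq:pen}. Since $|\hat U|\le4$, we get $\hat G_\alpha(\tilde\pi_\alpha)\le8\eta$. By \eqref{eq:f1}, $\Gap(\hat\pi)\le g/2+2\varepsilon_n\le g$.

For any $\pi\in\Pi$ and $\alpha\in A$, \eqref{eq:pen} also gives
\[
\eta\big(\hat U(\tilde\pi_\alpha)-\hat U(\pi)\big)\le\hat W_\alpha(\tilde\pi_\alpha)-\hat W_\alpha(\pi)\le\hat G_\alpha(\pi).
\]
It follows that
\begin{equation}\label{eq:f3}
U(\hat\pi)\le U(\pi)+\eta^{-1}\min_{\alpha\in A}\hat G_\alpha(\pi)+2\varepsilon_n.
\end{equation}
Fix $\pi^\star\in\Po$, with weight $\alpha^\star\in(0,1)$. We claim that
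\begin{equation}\label{eq:f4}
U(\hat\pi)\le U(\pi^\star)+(2\varepsilon_n+\xi)/\eta+2\varepsilon_n.
\end{equation}
If $U=C$, this follows from \eqref{eq:f2} and \eqref{eq:f3}. If $U=\Delta$, fix $t>0$ and choose $\pi$ with $W_1(\pi)\ge\bar W_1-t$, so that $\hat G_1(\pi)\le2\varepsilon_n+t$. The policy $\pi^\star$ maximizes $W_{\alpha^\star}=W_1+(1-\alpha^\star)\Delta$. Therefore $\Delta(\pi)\le\Delta(\pi^\star)+t/(1-\alpha^\star)$. Apply \eqref{eq:f3} to $\pi$ and let $t\to0$ to obtain \eqref{eq:f4}.

By \eqref{eq:f4}, $\Reg(\hat\pi)\le(34\varepsilon_n+16\xi)/g\le34r/\bar c+r/2\le r$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Either $gr\le2c\sqrt{v/n}$, or $U=C$ and $gr\le2c/Q^2$. In each case, the class will consist of a fixed finite set of decoys and one hidden policy. Let the \emph{reference maximizer} return a best decoy, with a fixed rule for ties. The actual maximizer returns the hidden policy if it is strictly better than every decoy, and otherwise agrees with the reference maximizer. It is a valid welfare maximizer for the class.

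Fix the sample and the estimator's random seed. The \emph{reference run} is the run of the estimator against the reference maximizer. We say that it \emph{exposes} a candidate hidden policy if it returns that policy, or makes a call at which that policy is strictly better than every decoy. If the hidden policy is not exposed, then by induction on the calls the actual run equals the reference run, and it does not return the hidden policy. Hence, if no decoy is accurate, the estimator can be accurate only when the reference run exposes the hidden policy.

\paragraph{Case 1: $gr\le2c\sqrt{v/n}$.} Use Appendix \ref{app:aux} with $m=\lfloor v/4\rfloor$. By \eqref{eq:theta}, condition \eqref{eq:cond} holds if $c$ is small and $v_0$ is large. Instance $\sigma$ has class $\Pi(\{\sigma\})$ and distribution $P_\sigma$. By Lemmas \ref{lem:vc} and \ref{lem:decoy}, its VC dimension is at most $v$ and no decoy is accurate.

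Let $E_\sigma$ be the event that the reference run exposes $\pi_\sigma$, and draw $\sigma$ uniformly. Given the sample and the seed, the reference run does not depend on $\sigma$. By Lemma \ref{lem:hide}, $E_\sigma$ requires $\sigma$ to lie within Hamming distance $m/4$ of one of at most $Q+1$ vectors determined by that run. Hoeffding's inequality gives
\[
\E_\sigma\big[P_\circ^n(E_\sigma)\big]\le(Q+1)e^{-m/8},
\]
where the probabilities include the seed. By the Cauchy--Schwarz inequality and Lemma \ref{lem:chi}, $P_\sigma^n(E_\sigma)^2\le e^{n\theta^2}P_\circ^n(E_\sigma)$. For small $c$ and large $v_0$ we have $Q+1\le e^{m/64}$. Jensen's inequality and \eqref{eq:theta} then yield
\[
\E_\sigma\big[P_\sigma^n(E_\sigma)\big]\le\big(e^{m/64}\,e^{m/64}\,e^{-m/8}\big)^{1/2}=e^{-3m/64}\le\tfrac14.
\]
Some $\sigma$ therefore has $P_\sigma^n(E_\sigma)\le1/4$.

\paragraph{Case 2: $U=C$ and $gr\le2c/Q^2$.} This case uses a new construction. Let $K=4(Q+1)$ and $L=K+1\le9Q$, and let $x_i=i/L$ for $i=1,\dots,K$. For small $c$ we have $g,r\le1/64$ and $gr\le1/(1024L^2)$. Set
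\[
q=\lfloor16gL^2\rfloor+2\le L^2,\qquad\kappa=q/(2L^2)\le1/2.
\]

\emph{The distribution.} The covariate space is the disjoint union of $\mathcal X_1=[0,1]\times\{\pm1\}$, of $\mathcal X_2=\{0,1\}^K\times\mathbb Z_{2q}$, and of a point $\partial_0$ that no policy treats. Group $1$ puts masses $(1/2,1/2,0)$ on these three parts, and group $0$ puts masses $(1/2,1/4,1/4)$. Both are uniform within each part. Let $Y(0)=0$, and let $Y(1)\in\{\pm1\}$ have mean $\tau_S(X)$. This mean is zero at $\partial_0$, and
\[
\tau_1(x,z)=1-x,\quad\tau_0(x,z)=-x\quad\text{on }\mathcal X_1;\qquad
\tau_1=-\kappa,\quad\tau_0=-2\kappa\quad\text{on }\mathcal X_2.
\]

\emph{The policies.} A policy has \emph{cutoffs} $(i,i')$ if, on $\mathcal X_1$, it treats $(x,1)$ exactly when $x\le x_i$, and $(x,-1)$ exactly when $x\le x_{i'}$. If it also treats a share $\ell$ of $\mathcal X_2$, then integration gives
\begin{equation}\label{eq:parab}
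W_\alpha=\frac{\alpha^2}4-\frac{(\alpha-x_i)^2+(\alpha-x_{i'})^2}8-\frac{\kappa\ell}2,\qquad C=-\frac\ell4.
\end{equation}
The candidate $\pi_i$ has cutoffs $(i,i)$ and equals $y_i$ at $(y,t)\in\mathcal X_2$, so $\ell=1/2$. There is one decoy for each ordered pair $i\ne i'$ and each $h\in\mathcal H$. It has cutoffs $(i,i')$. At $(y,t)\in\mathcal X_2$, it equals $y_i$ if $y_i=y_{i'}$, and $h(t)$ otherwise. It has $\ell=1/2-1/(4q)$ if $h$ is an arc rule (type A), and $\ell=3/4$ if $h$ is the full rule (type B).

The class in instance $i$ consists of all the decoys and $\pi_i$. It has at most $K(K-1)(2q+1)+1\le3L^4$ elements. Its VC dimension is thus at most $\log_2(3L^4)$, which is at most $v$ for small $c$ and large $v_0$.

\emph{No decoy is accurate in instance $i$.} Every decoy has a cutoff different from $i$. At $\alpha=x_i$, \eqref{eq:parab} shows that $\pi_i$ beats it by at least $1/(8L^2)-\kappa/(8q)>0$. Hence $\pi_i\in\Po$. A decoy of type A then has regret at least $1/(16q)$. This exceeds $r$, because $16qr\le256grL^2+32r\le3/4$. A decoy of type B is worse for both groups than a decoy of type A with the same cutoffs, by at least $\kappa/8=q/(16L^2)>g$.

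\emph{Each call exposes at most one candidate.} Fix $i\ne i'$. Choose one of the two orders of the pair uniformly, and draw $h$ as in \eqref{eq:half}. The resulting decoy has pointwise mean $(\pi_i+\pi_{i'})/2$. So no weights make both $\pi_i$ and $\pi_{i'}$ strictly better than every decoy.

The reference run therefore exposes at most $Q+1$ of the $K$ candidates. Its law is the same in all instances, so some $\pi_i$ is exposed with probability at most $(Q+1)/K=1/4$. \qed

\subsection{Proof of Theorem \ref{thm:np}}

\paragraph{Part (i).} Lemma \ref{lem:vc} bounds the VC dimension. Given $w$, we first find a best decoy. For each of the $2q+1$ rules $h\in\mathcal H$, compute in every district the gain from using $h$ in place of the better of the two rules $1\{z=\pm1\}$. Let $I$ consist of the $k$ districts with the largest gains, and use the better sign in the others. Keep the best of these $2q+1$ decoys.

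Next compute $u=\Dec(s(w))$. If $\psi(u)=1$ and $\pi_{\Enc(u)}$ is better than the best decoy, return it. Otherwise return the decoy. To see that this is correct, suppose that some $\pi_{\Enc(u')}$ in the class is strictly better than every decoy. By Lemma \ref{lem:hide}, $s(w)$ is within distance $\rho_0m$ of $\Enc(u')$. Hence $u'=u$.

\paragraph{Part (ii).} We give a randomized polynomial-time test for the satisfiability of a formula $\phi$ in $N$ variables. Choose $m=O(N)$, larger than a suitable constant, with $b\ge2N$. Let $v=4m$, and compute $n,g,r$. For small $c$, condition \eqref{eq:cond} follows from \eqref{eq:theta}. Define $q\le4\sqrt n$ by \eqref{eq:q}. The test has three steps.
\begin{enumerate}
\item Draw $u\in\mathbb F_2^b$, $M\in\mathbb F_2^{N\times b}$ and $y\in\mathbb F_2^N$, independently and uniformly. Let $\psi$ be the circuit $u'\mapsto\phi(Mu'+y)$.
\item Draw a sample $\omega$ from $P^n_{\Enc(u)}$. Run the algorithm on $(m,q,\psi)$ and $\omega$.
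\item Accept if the output has the form $\pi_{\sigma'}$ and $\psi(\Dec(\sigma'))=1$.
\end{enumerate}
All probabilities in the second step are rationals of polynomial length. The sample can therefore be drawn from fair coins in polynomial time, up to total variation distance $1/100$. The test never accepts an unsatisfiable formula.

Suppose that $\phi(y^\star)=1$. Consider an ideal version of the test, with exact sampling and with $y=y^\star+Mu$. Then $\psi(u)=1$, so Lemma \ref{lem:decoy} applies with $\sigma=\Enc(u)$. Every accurate policy thus equals $\pi_{\Enc(u')}$ for some $u'$ with $\psi(u')=1$. Conditional on $(u,M)$, the class and the distribution are fixed, and the guarantee of the algorithm applies. The ideal test accepts with probability at least $1/2$.

Acceptance depends only on $(M,y,\omega)$ and the algorithm's coins. Let $d_{\mathrm{TV}}$ be the total variation distance between the laws of $(M,y,\omega)$ in the two tests, both with exact sampling. The matrix $M$ is independent of $(u,\omega)$, and the joint law of that pair is $p(u,\omega)=2^{-b}P^n_{\Enc(u)}(\omega)$. Apply the leftover hash lemma conditionally on $\omega$, then the Cauchy--Schwarz inequality, and then Lemma \ref{lem:chi}:
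\begin{align*}
2\,d_{\mathrm{TV}}&\le2^{N/2}\sum_\omega\Big(\sum_up(u,\omega)^2\Big)^{1/2}\\
&\le2^{N/2}\Big(\sum_u\sum_\omega\frac{p(u,\omega)^2}{P_\circ^n(\omega)}\Big)^{1/2}
\le\big(2^{N-b}e^{n\theta^2}\big)^{1/2}.
\end{align*}
Since $N\le b/2$ and $n\theta^2\le b/16$, the last expression is at most $e^{-b/8}$. For large $m$, the actual test accepts with probability at least $1/3$. Repeating it shows that satisfiability is in $\mathsf{RP}$. \qed

\subsection{Proofs of Corollaries \ref{cor:rate} and \ref{cor:np}}

For Corollary \ref{cor:rate}, let $B=\sqrt{v/n}+\iota Q^{-2}\le2$. Apply Theorem \ref{thm:lower} with $g=r$ a small multiple of $\sqrt B$. Apply Theorem \ref{thm:upper} with $\gamma=1/2$ and $g=r$ a large multiple of $\sqrt B$. If that multiple exceeds one, use instead that one call returns a member of $\Pi$, and that every member is $(8,8)$-accurate.

For Corollary \ref{cor:np}, we may take the constant $c$ in Theorem \ref{thm:np} to be rational and at most one. Choose an integer $p$ with $4p\delta>a$, and let $n(v)=v^{4p+1}$ and $g(v)=r(v)=cv^{-p}$. Then $gr\le c\sqrt{v/n}$, and $av^an^{-1/4-\delta}\le cv^{-p}$ for large $v$. The algorithm would satisfy the hypothesis of Theorem \ref{thm:np}(ii). \qed

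\section{Extensions}

\subsection{Lotteries}

A lottery is a convex combination of policies in $\Pi$. Its welfare and unfairness are the corresponding averages, and its gap and regret are defined from these by the formulas of Section \ref{sec:setup}.

\begin{prop}\label{prop:lot}
Let Assumptions \ref{ass:exp} and \ref{ass:vc} hold, let $U\in\{C,\Delta\}$, and let $\varepsilon_n\le1$. With $O(\varepsilon_n^{-1/2}\log(2/\varepsilon_n))$ calls, one can compute a lottery over two policies whose gap and regret are at most $5\varepsilon_n$ with probability at least $1-\gamma$.
\end{prop}

\begin{proof}
Build $A$ with $\xi=\varepsilon_n$, and let $\lambda=3\varepsilon_n$. Fix $\alpha\in A$. For $\nu\ge0$, one call gives a minimizer $\pi^\nu$ of $\hat U+\nu\hat G_\alpha$. At $\nu=8/\lambda$, comparison with a maximizer of $\hat W_\alpha$ shows that $\hat G_\alpha(\pi^\nu)\le\lambda$.

If $\hat G_\alpha(\pi^0)\le\lambda$, keep $\pi^0$, which minimizes $\hat U$ over $\Pi$. Otherwise, bisection with $O(\log(2/\varepsilon_n))$ calls finds $\nu<\nu'\le\nu+1$ such that $\hat G_\alpha(\pi^\nu)>\lambda\ge\hat G_\alpha(\pi^{\nu'})$. Keep the lottery over these two policies that has $\hat G_\alpha=\lambda$. Let $\pi$ be any policy with $\hat G_\alpha(\pi)\le\lambda$. Since $\hat G_\alpha\ge0$, both $\pi^\nu$ and $\pi^{\nu'}$ satisfy $\hat U+\nu\hat G_\alpha\le\hat U(\pi)+\nu'\lambda$. Averaging shows that the lottery has $\hat U\le\hat U(\pi)+\lambda$.

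Among the lotteries kept for the various $\alpha\in A$, return the one with the smallest $\hat U$. The bounds \eqref{eq:event} and \eqref{eq:f1} extend to lotteries, because $W_\alpha$, $U$ and their estimates are linear. Together with \eqref{eq:f2}, they show that the gap and the regret are at most $\lambda+2\varepsilon_n$.
\end{proof}

The guarantee concerns the average over the lottery. By Theorem \ref{thm:lower}, the policy that is drawn need not be accurate at this rate.

\subsection{Absolute Disparity}

\citet{VB} also use the criterion $|C|$. It is not linear, and a larger sample does not remove the barrier.

\begin{prop}
Let $U=|C|$. There are absolute constants $c>0$ and $v_0$ such that the conclusion of Theorem \ref{thm:lower} holds for all $n\ge1$, $v\ge v_0$, $1\le Q\le e^{cv}$, $g\ge0$ and $r\in[0,c]$.
\end{prop}

\begin{proof}
Take $m=\lfloor v/4\rfloor$ and $q=2$. Use the classes $\Pi(\{\sigma\})$ and the covariate distribution of Appendix \ref{app:aux}, with $Y(0)=Y(1)=0$. Every policy is then in $\Po$. Since $C=1/4-\ell/2$, we have $|C(\pi_\sigma)|=0$, while every decoy has $|C|\ge\rho_0/8$. So no decoy is accurate if $c<\rho_0/8$. The law of the sample does not depend on $\sigma$. As in Case 1 of the proof of Theorem \ref{thm:lower}, a uniformly drawn $\pi_\sigma$ is exposed with probability at most $(Q+1)e^{-m/8}\le1/4$.
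\end{proof}

\end{document}
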